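# Fluctuation Bounds for Polyhedral Policies with Lipschitz or Semistable Fluid Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider queueing networks under *polyhedral* policies, whose decisions rest on finitely many linear comparisons of queue lengths. Max-Weight, static priority and queue-ratio policies are examples. We show that properties of the fluid model alone yield deterministic bounds for arbitrary inputs.

First, suppose that fluid solutions are Lipschitz in the initial state, uniformly in time. Then the distance from the queue vector to its fluid solution is at most a constant times the cumulative input fluctuation, up to a polylogarithmic factor. This factor disappears for an initially empty network, but cannot be dropped for general polyhedral systems.

Second, the fluid model is *semistable* (solutions converge and invariant states are Lyapunov stable) at every arrival rate in a polytope if and only if all perturbed trajectories obey an oscillation bound and a pathwise state space collapse bound, with constants uniform over the polytope. Under this condition, each station of a non-idling multiclass network obeys a pathwise Kingman-type bound governed by its own spare capacity.

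## 1. Introduction

This paper asks which scheduling policies admit deterministic fluctuation bounds. Sharifnassab, Tsitsiklis and Golestani [1] proved that under Max-Weight (MW), the queue vector follows its fluid solution to within a constant times the cumulative fluctuation of the arrivals. From this they deduced additive state space collapse (SSC) for non-Markovian traffic. Their argument uses the fact that the MW fluid model is the subgradient flow of a convex function.

We show that this structure is unnecessary. For any polyhedral policy, we obtain:

- (a) a fluctuation bound, linear up to logarithms, if the fluid model is Lipschitz in its initial state;
- (b) a pathwise form of SSC if the fluid model is semistable, even when its solutions are not unique;
- (c) bounds on individual queues that are uniform in heavy traffic, including when different resources saturate at different rates, if semistability holds throughout a polytope of arrival rates.

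### 1.1 General Background

A fluid model replaces random primitives by their mean rates, and it is usually used qualitatively. If all fluid solutions reach zero, the Markovian network is stable [5]. If they converge to invariant states at critical load, the network exhibits multiplicative SSC [6, 7].

These statements do not say how large the queues are near capacity, or how they respond to a given burst. For a single queue, Lindley's formula answers both questions on every sample path. We seek comparable bounds for networks.

### 1.2 Fluctuation and State Space Collapse Literature

The bound in [1] derives from a theorem on subgradient flows of convex functions with finitely many linear pieces [2]. Piecewise constant systems that are nonexpansive in the Euclidean norm are already of this form [3], and the bound fails for general convex functions [4]. Lipschitz estimates for Skorokhod maps are available under geometric conditions on the reflection directions [8]. For Markov chains with discontinuous drift, rates of convergence to the fluid limit are known under a one-sided Lipschitz condition [9].

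For multiclass networks, Williams [10] passes from multiplicative to additive SSC through an oscillation inequality that requires a completely-S reflection matrix. Chen and Ye [11] give fluid conditions for diffusion limits under static priorities. Steady-state heavy traffic results use further hypotheses, such as linear attraction to the invariant set [12], high moments of the primitives [13], or a steady-state form of SSC [14]. Dai and Huo [15] bound individual stations of priority networks in multi-scale heavy traffic, assuming a P-matrix condition and moment bounds for the high-priority classes. These steady-state results concern i.i.d. primitives.

Gamarnik [16] proved that fluid stability implies stability under adversarial input at a fixed load. Our concern is with bounds that stay uniform up to critical load.

### 1.3 Preview of Results

Let $U(t)$ be the cumulative deviation of the primitives from their nominal rates. If the fluid model is Lipschitz, Theorem 1 shows that

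$$\|Q(t)-q(t)\|\le C\delta\,\log^{n-1}\big(e+\|Q(0)\|/\delta\big),\qquad \delta=1+\sup_{s\le t}\|U(s)\|,$$

where $q$ is the fluid solution and $n$ is the number of queues.

Our second result involves

$$W_a(t)=\sup_{0\le s\le t}\big\{\|U(t)-U(s)\|-a(t-s)\big\},\tag{1}$$

a vector version of the workload in a single queue with spare capacity $a$. Let $\mathcal I_\epsilon(\lambda)$ be the set of states at which the fluid model admits a speed smaller than $\epsilon$. If the fluid model is semistable at each rate in a polytope $\Lambda$, Theorem 2 shows that an initially empty network satisfies

$$d\big(Q(t),\mathcal I_\epsilon(\lambda)\big)\le C\big(1+W_{c\epsilon}(t)\big),\qquad \lambda\in\Lambda,\quad 0<\epsilon\le1.$$

The hypothesis contains no rate of convergence and no uniformity in $\lambda$. Nevertheless, $C$ and $c$ are independent of $\lambda$, $\epsilon$, $t$ and the input. At critical load the inequality is an SSC bound. Below critical load it bounds the queues themselves.

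The induction on dimension in the proof of Theorem 1 is modelled on [2]. We replace convexity by a scaling estimate due to Bénilan and Crandall [17]. Theorem 2 uses rescaled limits in the spirit of [6]. Its key step turns a limit taken along *varying* arrival rates into an exact fluid solution at *one* rate, where the qualitative hypothesis applies.

### 1.4 Outline

Section 2 sets up the model. Sections 3 and 4 state the two theorems and their consequences, and Sections 5 and 6 prove the theorems. Section 7 discusses limitations. An appendix gives the counterexamples.

## 2. System Model and Preliminaries

### 2.1 Notation and Conventions

We write $\|\cdot\|$ for the Euclidean norm, $d(x,A)$ for the distance to a set, $B(x,r)$ for the closed ball, and $[a]^+=\max(a,0)$. Polyhedra are closed and convex. A polytope is a bounded polyhedron, and a *cone* is a polyhedral cone. The constant $C$ may change from line to line.

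We use Hoffman's bound [18]: if a nonempty polyhedron $G$ is given by finitely many affine inequalities $f\ge0$, then $d(x,G)\le\kappa\max_f[-f(x)]^+$ for some $\kappa$ and all $x$.

**Lemma 1.**

(a) *Let $G$ be a polyhedron and let $f,g$ be linear maps. If $f$ is bounded on $G$ and vanishes on $G\cap\ker g$, then $\|f\|\le\kappa\|g\|$ on $G$, for some $\kappa$.*

(b) *Let $\Lambda$ be a polytope and $\mathcal G$ a finite family of polytopes. There are $\kappa\ge1$ and $r_0\in(0,1]$ with the following property. For $\lambda\in\Lambda$ and $r\le r_0$, some $\lambda'\in\Lambda\cap B(\lambda,\kappa r)$ lies in every $G\in\mathcal G$ with $d(\lambda,G)\le r$.*

*Proof.* (a) If $G\cap\ker g\neq\emptyset$, apply Hoffman's bound to this set. Otherwise the polyhedron $g(G)$ is at positive distance from $0$.

(b) By compactness, for small $r_0$, the members of $\mathcal G$ within distance $r_0$ of any point of $\Lambda$ have a common point in $\Lambda$. Apply Hoffman's bound to each of the finitely many intersections. ∎

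### 2.2 Polyhedral Systems

A *polyhedral system* consists of a cone $\mathcal X\subseteq\mathbb R^n$, finitely many cones $R_j$ with union $\mathcal X$, and a drift $v_j\in\mathbb R^n$ for each $R_j$. The regions $R_j$ may overlap or have empty interior. For $\delta\ge0$, let

$$F^\delta(x)=\mathrm{Conv}\{v_j: d(x,R_j)\le\delta\},\qquad F=F^0.$$

The enlargement $F^\delta$ is the "spread" of [4].

**Definition 1.** A *perturbed trajectory* at rate $\lambda$, with locally bounded perturbation $U$ and decision error $\beta\ge0$, is a function $Q$ such that

$$Q(t)=Q(0)+\int_0^t\zeta(s)\,ds+U(t),\qquad \zeta(t)\in\lambda+F^\beta(Q(t)),\tag{2}$$

for some measurable $\zeta$. If $U=0$ and $\beta=\delta$, we call it a *$\delta$-trajectory*. A $0$-trajectory is a *fluid solution*.

We work with a set $\Lambda$ of rates, and always make the following assumption.

**Assumption 1.** For every $\lambda\in\Lambda$, a fluid solution on $[0,\infty)$ starts from every point of $\mathcal X$.

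Three facts will be used repeatedly.

- If $Y$ is a $\delta$-trajectory, then $Y(rt)/r$ is a $(\delta/r)$-trajectory.
- For a fixed vector $u$, the path $Q-U+u$ is a $\delta$-trajectory on any interval where $\beta+\|U-u\|\le\delta$.
- We always have $F^\delta(y)\subseteq F(0)$. Also, $F^\delta(y)\subseteq F(x)$ when $y$ is close to $x$ and $\delta$ is small.

Apply the last fact to average velocities over short intervals. It shows that a locally uniform limit of $\delta_k$-trajectories with $\delta_k\to0$ is a fluid solution.

### 2.3 Networks under Polyhedral Policies

**Switched networks.** The model of [1] is

$$Q(k+1)=Q(k)+A(k)+(\Gamma-I)\min\big(\mu(k),Q(k)\big).$$

Here $A(k)\in\mathbb R^n_+$ is the arrival vector, $\Gamma$ is a nonnegative routing matrix, and $\mu(k)$ belongs to a finite set $\mathcal S\subset\mathbb R^n_+$. A polyhedral policy covers $\mathcal X=\mathbb R^n_+$ by finitely many cones, each labelled with a service vector. It uses the label of any cone containing $Q(k)$.

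For each cone $Z$ with label $\mu$, and each set $J$ of queues, introduce the region $Z\cap\{x:x_J=0\}$. Give it the drift $(\Gamma-I)\mu^{J}$, where $\mu^J$ is $\mu$ with the components in $J$ set to zero.

The vector $\min(\mu,Q)$ is a convex combination of the $\mu^J$ with $J\subseteq\{i:Q_i\le\mu_i\}$. By Hoffman's bound, the corresponding regions are within a constant distance $\beta$ of $Q$; this argument is from [1, Claim 2]. Thus $Q(\lfloor t\rfloor)$ satisfies (2), with

$$\zeta(t)=\lambda+(\Gamma-I)\min\big(\mu(\lfloor t\rfloor),Q(\lfloor t\rfloor)\big),\qquad U(t)=\sum_{k<\lfloor t\rfloor}\big(A(k)-\lambda\big)-(t-\lfloor t\rfloor)\zeta(t).$$

Rescaling the network with $A\equiv\lambda$ verifies Assumption 1 for every $\lambda\in\mathbb R^n_+$.

**Multiclass networks.** The classes are partitioned among single-server stations. Class $i$ has nominal service time $m_i$, and a nominal fraction $\Gamma_{ji}$ of its completions moves to class $j$. The spectral radius of $\Gamma$ is less than one.

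A preemptive polyhedral policy observes the signs of finitely many linear functions of $Q$, including its coordinates. It then chooses an action $a\in\{0,1\}^n$ that serves only nonempty classes, at most one per station. Static priority and queue-ratio rules have this form.

The regions are the closures of the sign cells, with drifts $(\Gamma-I)\mathrm{diag}(m)^{-1}a$. Equation (2) holds with $\beta=0$, and $U$ collects the deviations of the arrival, service and routing counts from their nominal values. Assumption 1 follows by rescaling the network with Poisson arrivals, exponential services and independent routing.

The stochastic corollaries use the following condition, with deterministic $\beta$.

**Assumption 2.** There are $\nu\ge1$, $\gamma\in(0,1)$ and $\sigma_0$ such that

$$\mathbb E\sup_{s\le u\le s+h}\|U(u)-U(s)\|^\nu\le\sigma_0h^{\nu\gamma},\qquad s\ge0,\ h\ge1.$$

By Burkholder's inequality, this holds with $\gamma=1/2$ for Markovian multiclass networks, and for switched networks with i.i.d. arrivals having $\nu\ge2$ moments. Larger $\gamma$ allows long-range dependence.

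### 2.4 Tangent Systems

Fix a finite set $\mathcal H$ of unit vectors such that $\mathcal X$ and all regions are defined by inequalities $h^Tx\ge0$ with $h\in\mathcal H$. Let $P$ be the orthogonal projection onto the span of $\mathcal H$. Its rank is the *rank* of the system. The system is invariant under translations by $\ker P$.

For $p\in\mathbb R^n$, let $\mathcal H_p=\{h\in\mathcal H:h^Tp=0\}$ and

$$O_p=\{x:(h^Tx)(h^Tp)>0\text{ for all }h\in\mathcal H\setminus\mathcal H_p\}.$$

This open set contains $p$, and $F(x)\subseteq F(p)$ for $x\in O_p$.

For $p\in\mathcal X$, the *tangent system* at $p$ keeps only the regions containing $p$. In these regions and in $\mathcal X$, it keeps only the inequalities with normals in $\mathcal H_p$. There are finitely many tangent systems. The original system and the tangent system at $p$ have the same $F^\delta(x)$ whenever $B(x,\delta)\subseteq O_p$.

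**Lemma 2.** *If the rank is $k\ge1$, there is $c_0\in(0,1/2)$ with the following property. For every $x\in\mathcal X$ with $Px\ne0$, there is $p\in\mathcal X$ whose tangent system has rank less than $k$ and for which $B(x,2c_0\|Px\|)\subseteq O_p$.*

*Proof.* The sets $O_p$ are invariant under positive scaling and translations by $\ker P$. It therefore suffices to treat the compact set $\{x\in\mathcal X:Px=x,\ \|x\|=1\}$. Cover it by the $O_p$ with $p$ in this set, and take a Lebesgue number. Each such $p$ is a nonzero vector in the span of $\mathcal H$ that is orthogonal to $\mathcal H_p$, so the rank drops. ∎

A *tangential velocity* at $p$ is a vector $v\in\lambda+F(p)$ orthogonal to $\mathcal H_p$. For such $v$, the path $p+tv$ is a fluid solution for small $t\ge 0$.

## 3. Main Result: Sensitivity

The fluid model is *$L$-Lipschitz on $\Lambda$*, where $L\ge1$, if any two fluid solutions at the same rate $\lambda\in\Lambda$ satisfy

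$$\|q(t)-q'(t)\|\le L\|q(0)-q'(0)\|,\qquad t\ge0.$$

**Theorem 1 (Sensitivity of Lipschitz polyhedral systems).** *Suppose that the fluid model of a polyhedral system is $L$-Lipschitz on a polyhedron $\Lambda$. There is a constant $C$ with the following properties. Let $Q$ be a perturbed trajectory at rate $\lambda\in\Lambda$, and let $q$ be the fluid solution with $q(0)=Q(0)\in\mathcal X$. Fix $t$, and a positive $\delta\ge\beta+\sup_{s\le t}\|U(s)\|$.*

(a) *We have*
$$\|Q(t)-q(t)\|\le C\delta\,\log^{n-1}\big(e+\|Q(0)\|/\delta\big).$$

(b) *If $q$ has at most $N$ affine pieces on $[0,t]$, then $\|Q(t)-q(t)\|\le C^N\delta$.*

(c) *Let $H\in(0,1)$ and $\sigma\ge1$. If $\beta+\|U(s')-U(s)\|\le\sigma(1+s'-s)^H$ for all $s\le s'\le t$, then*
$$\|Q(t)-q(t)\|\le C'\sigma(1+t)^H,$$
*where $C'$ depends only on the system, $\lambda$ and $H$.*

The Lipschitz property is necessary for a bound $C\delta$ to hold for all perturbed trajectories. Indeed, a perturbation that jumps just after time zero turns one fluid solution into any other. The appendix shows that the logarithm in (a) is needed for some system with $n=2$, and that uniqueness of fluid solutions is not enough.

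Weighted MW fluid solutions are nonexpansive in a weighted Euclidean norm and have boundedly many affine pieces [1, 2]. Hence (b) contains the sensitivity theorem of [1].

For an example outside that class, take a single-hop network with several servers. Server $s$ has its own speed and its own positive weights $w_{si}$. Among the queues it can serve, it picks one maximizing $w_{si}Q_i$.

To see that Theorem 1 applies, regard idling as serving a fictitious empty queue, and let $z=q-q'$. If the server picks $i$ under $q$ and $i'$ under $q'$, then $w_{si}z_i\ge w_{si'}z_{i'}$. Its contribution to $\frac d{dt}\|z\|_1$ is proportional to $\operatorname{sgn}z_{i'}-\operatorname{sgn}z_i\le0$. We may therefore take $L=\sqrt n$.

### 3.1 Rate of Convergence to Fluid Solutions

Under a moment condition, the logarithm disappears.

**Corollary 1.** *In the setting of Theorem 1, fix $\lambda$ and let Assumption 2 hold with $\nu\gamma>1$. Then, uniformly in the initial state,*

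$$\mathbb E\sup_{s\le t}\|Q(s)-q(s)\|^\nu\le Ct^{\nu\gamma},\qquad t\ge1.$$

*Proof.* Choose $0<H<\gamma-1/\nu$. Let $\Sigma$ be the supremum of $\|U(s')-U(s)\|/(1+s'-s)^H$ over $s\le s'\le t$. A pair with $2^j\le1+s'-s<2^{j+1}$ lies in one of $O(t2^{-j})$ intervals of length $3\cdot2^j$. Hence

$$\mathbb E\,\Sigma^\nu\le C\sum_{1\le2^j\le2t}t2^{-j}2^{j\nu(\gamma-H)}\le Ct^{\nu(\gamma-H)}.$$

Apply (c) with $\sigma=1+\beta+\Sigma$. ∎

## 4. State Space Collapse

### 4.1 Definitions and Preliminaries

We now drop the Lipschitz assumption, and with it uniqueness of fluid solutions. Define

$$\mathcal I(\lambda)=\{x\in\mathcal X:0\in\lambda+F(x)\},\qquad \mathcal I_\epsilon(\lambda)=\{x\in\mathcal X:d(0,\lambda+F(x))<\epsilon\}.$$

Both sets are finite unions of cones. The points of $\mathcal I(\lambda)$ are the *invariant states*. The limit of a convergent fluid solution is invariant, since its average velocity tends to zero.

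Let $\alpha(\lambda)$ be the minimum of $1$ and the numbers $d(0,\lambda+F(x))$ for $x\in\mathcal X\setminus\mathcal I(\lambda)$. It is positive because $F$ takes finitely many values, and $\mathcal I_{\alpha(\lambda)}(\lambda)=\mathcal I(\lambda)$.

**Definition 2.** The fluid model is *semistable* at $\lambda$ if every fluid solution converges and every invariant state $p$ is Lyapunov stable. The latter means that all solutions starting sufficiently near $p$ remain in any prescribed neighborhood of $p$.

The term comes from control theory [19]. Two standard queueing conditions imply semistability.

The first is fluid stability [5]: all solutions from the unit ball are zero after a common time. Lyapunov stability of the origin follows by scaling.

The second is uniform convergence in the sense of [6, 20]. Under it, solutions from the unit ball satisfy $\|q(t)-q(\infty)\|\le\psi(t)$ for a common $\psi(t)\downarrow0$, and solutions from invariant states are constant. By compactness, solutions starting near an invariant $p$ with $\|p\|<1$ stay near it up to any fixed time $T$. Afterwards they move by at most $2\psi(T)$. Scaling handles all other invariant states.

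### 4.2 Main SSC Result

**Theorem 2 (Pathwise state space collapse).** *For a polyhedral system and a polytope $\Lambda$, the following are equivalent.*

(a) *The fluid model is semistable at every $\lambda\in\Lambda$.*

(b) *The sets $\mathcal I(\lambda)$, $\lambda\in\Lambda$, are nonempty, and there are $C,c>0$ with the following property. For every $\lambda\in\Lambda$, every perturbed trajectory $Q$ at rate $\lambda$, every $t\ge0$ and every $\epsilon\in(0,1]$,*

$$\|Q(t)-Q(0)\|\le C\Big(d_0+\beta+\sup_{s\le t}\|U(s)\|\Big),\tag{3}$$

$$d\big(Q(t),\mathcal I_\epsilon(\lambda)\big)\le C\Big([d_0-c\epsilon t]^++\beta+W_{c\epsilon}(t)\Big),\tag{4}$$

*where $d_0=d(Q(0),\mathcal I(\lambda))$.*

The substance is that (a) implies (b). Even for $U=0$ and $\beta=0$, it says that mere convergence forces absorption within time $d_0/(c\alpha(\lambda))$, with one constant $c$ for all of $\Lambda$.

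The drain rate in (4) has the best possible order. Suppose $x\notin\mathcal I(\lambda)$ admits a velocity $\zeta$ of norm $\alpha(\lambda)$. Then $Q\equiv x$ is a perturbed trajectory with $U(t)=-t\zeta$ and $W_{\alpha(\lambda)}\equiv0$.

The theorem applies, for example, to balanced re-entrant lines under first-buffer-first-served or last-buffer-first-served priority. Here $\Lambda$ is the segment from zero to the critical arrival rate. Stability below that rate is proved in [21], and uniform convergence at that rate in [20].

### 4.3 Special Cases

The first consequence extends the additive SSC result of [1] to every semistable polyhedral system.

**Corollary 2 (Additive SSC on any time scale).** *Suppose that the fluid model is semistable at $\lambda$. Let $Q^r$ be perturbed trajectories at rates $\lambda^r\to\lambda$, with a common $\beta$ and with $d(Q^r(0),\mathcal I(\lambda))=o(r)$. For every $\delta>0$ there is $\epsilon>0$ such that the following holds for large $r$ and any horizon $g(r)$. If*

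$$\|U^r(t)-U^r(s)\|\le\epsilon r\quad\text{whenever } s\le t\le g(r)\text{ and }t-s\le r,$$

*then $d(Q^r(t),\mathcal I(\lambda))\le\delta r$ for all $t\le g(r)$.*

*Proof.* Absorb $(\lambda^r-\lambda)t$ into $U^r$. For large $r$, increments over windows of length $r$ are then at most $2\epsilon r$. If $2\epsilon\le c\alpha(\lambda)$, this gives $W_{c\alpha(\lambda)}(t)\le2\epsilon r$. Apply (4) with $\Lambda=\{\lambda\}$ at level $\alpha(\lambda)$, and take $\epsilon$ small. ∎

For switched networks with bounded i.i.d. arrivals, Hoeffding's inequality and a union bound now give additive SSC up to time $e^{c'r}$, for some $c'=c'(\delta)>0$.

**Corollary 3 (A bound for each station).** *Consider a multiclass network under a non-idling polyhedral policy that is semistable throughout a polytope $\Lambda$. Let $\rho_j$ be the load of station $j$ and $Q^{(j)}$ its total queue. There are $C,c>0$ such that, for all $\lambda\in\Lambda$ with $\rho_j<1$ and all inputs,*

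$$Q^{(j)}(t)\le C\Big(\big[\|Q(0)\|-c(1-\rho_j)t\big]^++W_{c(1-\rho_j)}(t)\Big).\tag{5}$$

*Under Assumption 2, for all $z>0$,*

$$\limsup_{t\to\infty}\mathrm P\Big(Q^{(j)}(t)>z\,(1-\rho_j)^{-\gamma/(1-\gamma)}\Big)\le C'z^{-\nu(1-\gamma)},$$

*where $C'$ depends only on the network, $\Lambda$ and the constants in that assumption.*

*Proof.* Let $w^T=\sum_im_ie_i^T(I-\Gamma)^{-1}$, where the sum is over the classes of station $j$ and $e_i$ are the unit vectors. Then $\rho_j=w^T\lambda$. If the station is nonempty at $x$, non-idling gives $w^T\zeta=\rho_j-1$ for all $\zeta\in\lambda+F(x)$. The station is therefore empty on $\mathcal I_\epsilon(\lambda)$ for $\epsilon=(1-\rho_j)/(1+\|w\|)$. Since $0\in\mathcal I(\lambda)$, inequality (4) gives (5).

If $W_a(t)>y\ge a$, then for some $i\ge0$ the oscillation of $U$ over the last $2^iy/a$ time units exceeds $2^{i-1}y$. Markov's inequality and a geometric sum give

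$$\mathrm P(W_a(t)>y)\le C(a^{-\gamma}y^{\gamma-1})^\nu.$$

Substitute this in (5). For bounded $z$, enlarge $C'$. ∎

For $\gamma=1/2$, each station thus has a queue of order at most $1/(1-\rho_j)$. This holds however close the other stations are to saturation within $\Lambda$.

The next result covers weighted MW over its whole capacity region. It also covers matrix-weighted policies like those of Ross and Bambos [22], without requiring a symmetric matrix.

**Corollary 4 (Max-Weight with a nonsymmetric weight matrix).** *Consider a switched network in which $\mathcal S$ is closed under setting components to zero. Let $M+M^T$ be positive definite, and let $(I-\Gamma)^TM$ have nonpositive off-diagonal entries. Suppose that the policy maximizes $((I-\Gamma)\mu)^TMQ$. Then (3) and (4) hold on*

$$\Lambda=\mathbb R^n_+\cap(I-\Gamma)\mathrm{Conv}(\mathcal S).$$

*Proof.* Let $\Phi_\lambda(y)=\max_{\mu\in\mathcal S}((I-\Gamma)\mu-\lambda)^Ty$. For $\lambda\in\Lambda$, this function is nonnegative and vanishes at zero. Withdrawing service from an empty queue cannot decrease the policy's objective, so $\lambda+F(x)=-\partial\Phi_\lambda(Mx)$. Hence $V(x)=\Phi_\lambda(Mx)$ vanishes in $\mathcal X$ exactly on $\mathcal I(\lambda)$.

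The subgradient chain rule gives $\frac d{dt}V(q)=-\dot q^TM\dot q\le-b\|\dot q\|^2$, with $b>0$. Thus solutions stop on reaching $\mathcal I(\lambda)$, and have speed at least $\alpha(\lambda)$ before that. Their total length is at most $V(q(0))/(b\alpha(\lambda))$, which proves semistability. ∎

This Lyapunov argument bounds the absorption time only by $O(\alpha(\lambda)^{-2})$. Theorem 2 improves that to $O(\alpha(\lambda)^{-1})$.

## 5. Proof of Theorem 1

Throughout this section, the fluid model is $L$-Lipschitz on the polyhedron $\Lambda$. Constants do not depend on $\lambda$, except in the proof of part (c).

### 5.1 Structure of Lipschitz Fluid Solutions

By uniqueness and scaling, the solution from the origin is a ray $t\xi$, where $\xi=\xi(\lambda)$.

**Lemma 3.**

(a) *Every tangent system satisfies Assumption 1 and is $L$-Lipschitz on $\Lambda$.*

(b) *There is $\kappa$ such that $\|\zeta-\xi\|\le\kappa\|P\zeta\|$ for all $\zeta\in\lambda+F(0)$.*

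(c) *There is $C$ such that every fluid solution $x$ and every $R>0$ satisfy*
$$\int_{\{t:\,\|Px(t)\|\le R\}}\|P\dot x(t)\|\,dt\le CR.$$

*Proof.* (a) Let $y$ solve the tangent system at $p$ on $[0,T]$. For small $\eta$, the path $p+\eta y(t/\eta)$ stays in $O_p$, so it solves the original system. This transfers the Lipschitz bound. Conversely, for small $\eta$, an original solution from $p+\eta y_0$ stays in $O_p$ for time $\eta T$. Undoing the scaling gives existence.

(b) For a nonempty set $J$ of regions, consider the triples $(\lambda,\xi,\zeta)$ with

$$\lambda\in\Lambda,\qquad \xi\in\bigcap_{j\in J}R_j,\qquad \xi-\lambda\in\mathrm{Conv}\{v_j:j\in J\},\qquad \zeta-\lambda\in F(0).$$

These finitely many polyhedra consist exactly of the triples under consideration. On them, $\zeta-\xi$ is bounded. If $P\zeta=0$, then $t\zeta$ is a solution from the origin, so $\zeta=\xi$. Apply Lemma 1(a).

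(c) Start the clock when $\|Px\|\le R$ for the first time, and translate along $\ker P$ so that $\|x(0)\|\le R$. For $r>1$, the solution $x(rt)/r$ starts at $x(0)/r$. Thus

$$\|x(rt)/r-x(t)\|\le LR(1-1/r).$$

Dividing by $r-1$ and letting $r\downarrow1$ gives $\|t\dot x(t)-x(t)\|\le LR$ almost everywhere. We also have $\|x(t)-t\xi\|\le LR$. Consequently

$$t\,\|\dot x(t)-\xi\|\le2LR.\tag{6}$$

Almost everywhere on $\{t:h^Tx(t)=0\}$, we have $h^T\dot x(t)=0$. So for almost every $t$, $\dot x(t)$ is a tangential velocity at $x(t)$. By uniqueness, each sign pattern of $(h^Tx)_{h\in\mathcal H}$ has at most one such velocity. Hence $\dot x$ takes at most $3^{|\mathcal H|}$ values outside a null set.

By (6), each value contributes at most $2LR$ to $\int_0^\infty\|\dot x-\xi\|\,dt$. Finally, $\|Px(t)\|\le R$ implies $t\|P\xi\|\le(L+1)R$. These two bounds prove (c). ∎

### 5.2 Induction on the Rank

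Let $\ell(u)=\log(e+u)$. Call a path *$D$-straight* on an interval if it stays within $D$ of an affine function of time there.

**Proposition 1.** *For a system of rank $k$, there is $C$ with the following property. Let $x$ be a $D$-straight fluid solution on $[0,T]$. Let $Y$ be a $\delta$-trajectory at the same rate, with $\delta>0$ and $\|Y(0)-x(0)\|\le\delta$. Then, on $[0,T]$,*

$$\|Y-x\|\le C\delta\,\ell(D/\delta)^{[k-1]^+}.$$

*Proof.* For $k=0$, Lemma 3(b) shows that every velocity equals $\xi$. Let $k\ge1$, and assume the result for smaller ranks.

First consider a fluid solution with $\|Px\|\ge E>0$ on $[0,T]$, and put $u=Px/\|Px\|$. Let $t_0=0$. Let $t_{i+1}$ be the first time after $t_i$ at which $\|u-u(t_i)\|=c_0$, or $T$ if there is none. We call $[t_i,t_{i+1}]$ a *stage*, and call all stages except the last *complete*. Lemma 2, applied to $u(t_i)$, gives a point $p_i$ with a tangent system of smaller rank such that

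$$B(x(t),c_0E)\subseteq O_{p_i}\quad\text{throughout stage }i.\tag{7}$$

**Claim 1.** *If $x$ is $D$-straight with $D\ge E$, there are at most $C\ell(D/E)$ stages. If $k=1$, there is only one.*

*Proof of Claim.* For $k=1$, the direction $u$ is constant. In general, let $g$ be an affine function within $D$ of $x$, and let $R=8D/c_0$.

Where $\|Px\|\ge R$, the directions of $Px$ and $Pg$ differ by at most $2D/R=c_0/4$. A complete stage lying in this region therefore turns the direction of $Pg$ by at least $c_0/2$. The direction of an affine function turns by at most $\pi$ in total. So there are at most $2\pi/c_0$ such stages.

Every other complete stage contributes at least $c_0$ to

$$\int_{\{E\le\|Px\|\le2R\}}\frac{\|P\dot x\|}{\|Px\|}\,dt.$$

Indeed, if the stage stays in $\{\|Px\|\le2R\}$, use $\|\dot u\|\le\|P\dot x\|/\|Px\|$. Otherwise it crosses between the levels $R$ and $2R$, which contributes $\log2$. By Lemma 3(c), each dyadic shell contributes at most a constant to the integral. ∎

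**Claim 2.** *There is $C_1\ge1$ with the following property. In the setting of the proposition, suppose that $\|Px\|\ge E$ on $[0,T]$ and*

$$C_1\delta\,\ell(D/\delta)^{k-1}\le E\le D.$$

*Then $\|Y-x\|\le E/2$ on $[0,T]$.*

*Proof of Claim.* We work up to the first time at which $\|Y-x\|=c_0E/(4L)$, and show that this value is never reached.

Let $x_0=x$. For $i\ge1$, let $x_i$ be the fluid solution started at time $t_i$ from a point of $\mathcal X$ within $\delta$ of $Y(t_i)$. For large $C_1$, the Lipschitz property gives $\|x_i-x\|\le c_0E/2$. In particular, $x_i$ is $2D$-straight.

By (7), on stage $i$ the paths $x_i$ and $Y$ are a fluid solution and a $\delta$-trajectory of the tangent system at $p_i$. By induction, their distance on that stage is at most

$$e_i=C\delta\,\ell(2D/\delta)^{[k-2]^+}.$$

Hence $\|x_{i+1}-x_i\|\le L(e_i+\delta)$ from time $t_{i+1}$ on. Summing over the stages and using Claim 1,

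$$\|Y-x\|\le L\sum_i(e_i+\delta)\le C\delta\,\ell(D/\delta)^{k-1}.\tag{8}$$

The last constant does not depend on $C_1$. For large $C_1$, the right side is less than $c_0E/(4L)$. ∎

**Claim 3.** *Every $\delta$-trajectory with $\delta>0$ and $\|PY(0)\|\le\delta$ satisfies $\|Y(t)-Y(0)-t\xi\|\le C\delta$ for all $t$.*

*Proof of Claim.* The average velocity of $Y$ lies in $\lambda+F(0)$. By Lemma 3(b),

$$\|Y(s)-Y(0)-s\xi\|\le\kappa\big(\|PY(s)\|+\delta\big).\tag{9}$$

Choose $K\ge2$ with $C_1\ell(3LK)^{k-1}\le K$. If $\|PY(t)\|\le2K\delta$, then (9) suffices. Otherwise, let $\tau$ be the last time before $t$ at which $\|PY\|=2K\delta$.

Start a fluid solution $x$ at time $\tau$ from a point $y\in\mathcal X$ within $\delta$ of $Y(\tau)$. It stays within $D=3LK\delta$ of the affine solution $(y-Py)+(s-\tau)\xi$. Claim 2, with $E=K\delta$, gives $\|Y-x\|\le E/2$ up to the first time that $\|Px\|=E$.

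At such a time we would have $\|PY\|\le3E/2$, which is impossible on $[\tau,t]$. Thus $\|Y(t)-x(t)\|\le E/2$, and so $\|Y(t)-Y(\tau)-(t-\tau)\xi\|\le C\delta$. Add (9) at $s=\tau$. ∎

We now complete the induction. Replacing $D$ by $\max(D,K'\delta)$ for a large constant $K'$, we may assume that

$$E:=C_1\delta\,\ell(D/\delta)^{k-1}\le D.$$

Until $\|Px\|\le E$ for the first time, Claim 2 gives $\|Y-x\|\le E$. From that time on, $x$ and $Y$ are both $2E$-trajectories starting within $2E$ of $\ker P$. Applying Claim 3 to both gives $\|Y-x\|\le CE$. ∎

### 5.3 Proof of Theorem 1

**Parts (a) and (b).** The path $Y=Q-U$ is a $\delta$-trajectory within $\delta$ of $Q$. Comparison with $t\xi$ shows that $q$ is $L\|q(0)\|$-straight, so Proposition 1 gives (a). For (b), apply the proposition with $D=0$ to each affine piece in turn. Each application multiplies $\delta$ by a constant.

**Part (c).** Fix $\lambda$, and let $\omega(h)=\sigma(1+h)^H$. We prove by induction on the rank that $\|Q-x\|\le C\omega(T)$ on $[0,T]$, for every fluid solution $x$ with $\|Q(0)-x(0)\|\le\sigma$. Rank zero is immediate.

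Let $\delta=\omega(T)$, $Y=Q-U$ and $E=C_2\delta$, with $C_2$ large. It suffices to prove $\|Y-x\|\le E$ until $\|Px\|\le E$ for the first time. After that, Claim 3 applies as above.

Repeat the proof of Claim 2, now starting $x_i$ within $\sigma$ of $Q(t_i)$. On stage $i$, of duration $h_i$, the path $Q$ is a perturbed trajectory of the tangent system. Induction bounds $\|Q-x_i\|$ there by $C\omega(h_i)$. In place of (8), we obtain

$$\|Y-x\|\le\delta+C\sum_i\omega(h_i).$$

It remains to show that $\sum_i\omega(h_i)\le C\omega(T)$, with $C$ independent of $C_2$.

During a complete stage, $Px$ moves by at least $c_0\|Px(t_i)\|/2$. Speeds are bounded, so $\|Px\|\le Ch_i$ throughout the stage. Since $E\ge1$, this also bounds $h_i$ below by a positive constant.

If a tangential velocity lies in $\ker P$, a solution using it keeps it forever and completes no further stage. There are finitely many tangential velocities, so $\|P\dot x\|$ is bounded below almost everywhere on complete stages.

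By Lemma 3(c), the complete stages with $h_i\le h$ therefore have total duration at most $Ch$. Only boundedly many have $h_i\in(h/2,h]$. Summing over dyadic $h$, and adding $\omega(T)$ for the last stage, proves the required bound. ∎

## 6. Proof of Theorem 2

Suppose that (b) holds. By (4) with $\epsilon=\alpha(\lambda)$, every fluid solution reaches $\mathcal I(\lambda)$ in finite time. By (3), it then stays constant. Inequality (3) also gives Lyapunov stability. This proves (a).

For the rest of the section, assume (a). The invariant sets are nonempty because solutions converge.

### 6.1 Motion Near the Invariant Set

**Lemma 4.** *If $\lambda\in\Lambda$ and $p\in\mathcal I(\lambda)$, every fluid solution at rate $\lambda$ of the tangent system at $p$ converges.*

*Proof.* Let $y$ be such a solution. The path $p+\eta y(t/\eta)$ solves the original system while it stays in $O_p$. For small $\eta$, Lyapunov stability keeps it forever in a closed ball inside $O_p$. It is therefore a solution of the original system for all time, and converges. ∎

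**Lemma 5.** *There is $K$ such that, for every $\lambda\in\Lambda$ and $\delta>0$, a $\delta$-trajectory $Y$ that stays within $\delta$ of $\mathcal I(\lambda)$ on $[0,T]$ satisfies $\|Y(t)-Y(0)\|\le K\delta$ there.*

*Proof.* We use only the following consequence of Lyapunov stability: at an invariant state, the only tangential velocity is zero. This property is local, so tangent systems inherit it. We argue by induction on the rank.

If $\mathcal I(\lambda)$ is nonempty, it contains the origin. Apply Lemma 1(a) to the polytope of pairs $(\lambda,\zeta)$ with $\lambda\in\Lambda$ and $0,\zeta\in\lambda+F(0)$. It gives $\|\zeta\|\le\kappa\|P\zeta\|$. Averaging velocities,

$$\|Y(t)-Y(0)\|\le\kappa\|PY(t)-PY(0)\|.\tag{10}$$

This settles rank zero.

For positive rank, let $K'$ work for all tangent systems of smaller rank, and choose $K_1$ with $2c_0(K_1-1)\ge K'+3$. Until the first time $\tau$ at which $\|PY\|\ge K_1\delta$, inequality (10) bounds the displacement by $2\kappa K_1\delta$.

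At time $\tau$, choose $z\in\mathcal I(\lambda)$ within $\delta$ of $Y(\tau)$. By Lemma 2, $B(z,(K'+3)\delta)\subseteq O_p$ for some $p$ with a tangent system of smaller rank. While $\|Y-Y(\tau)\|\le(K'+1)\delta$, the path $Y$ satisfies the hypotheses of the lemma in that system. Hence $\|Y-Y(\tau)\|\le K'\delta$ during that period. By continuity, the period lasts until $T$. ∎

### 6.2 Comparison with a Single Queue

Fix $\lambda$, and write $V=d(\cdot,\mathcal I(\lambda))$. We say that $\lambda$ is *$K$-regular*, with $K\ge1$, if for every $\delta>0$, every $\delta$-trajectory at this rate satisfies

$$\|Y(t)-Y(0)\|\le K\big(\delta+V(Y(0))\big)\quad\text{for all }t,\tag{11}$$

$$V(Y(t))\le K\delta\quad\text{whenever }\alpha(\lambda)t\ge KV(Y(0)).\tag{12}$$

**Lemma 6.** *If $\lambda$ is $K$-regular, then (3) holds at this rate with $C=K+1$. Moreover, with $a=\alpha(\lambda)/(8K^2)$, every perturbed trajectory satisfies*

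$$V(Q(t))\le10K^2\Big([V(Q(0))-at]^++\beta+W_a(t)\Big).\tag{13}$$

*Proof.* For (3), apply (11) to $Q-U$.

For (13), fix $t$, and let $w$ be any number larger than the expression in parentheses. Put $Y(s)=Q(s)-U(s)+U(t)$. Then $Y(t)=Q(t)$ and $V(Y(0))\le w+2at$. On $[t-h,t]$, the path $Y$ is a $(w+ah)$-trajectory.

Let $h_j=2^{-j}t$, and let $J$ be the first index with $ah_J\le w$. We show that

$$V(Y(t-h_j))\le4K\max(ah_j,w),\qquad 0\le j\le J.$$

This holds for $j=0$. Suppose that it holds for some $j<J$. Then $Y$ is a $2ah_j$-trajectory on $[t-h_j,t]$, and

$$\alpha(\lambda)h_j/2=4K^2ah_j\ge KV(Y(t-h_j)).$$

By (12), $V(Y(t-h_{j+1}))\le2Kah_j=4Kah_{j+1}$, as required.

On $[t-h_J,t]$, the path $Y$ is a $2w$-trajectory with initial distance at most $4Kw$. By (11), $V(Y(t))\le4Kw+K(2w+4Kw)\le10K^2w$. ∎

### 6.3 Uniform Attraction

**Proposition 2.** *There is $K$ such that every $\lambda\in\Lambda$ is $K$-regular.*

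*Proof.* Let $\mathcal G=\{-F(x):x\in\mathcal X\}$, a finite family of polytopes, and let $\mathcal G(\lambda)=\{G\in\mathcal G:\lambda\in G\}$. This subfamily determines $\mathcal I(\lambda)$. The number $\alpha(\lambda)$ is the distance from $\lambda$ to the remaining members of $\mathcal G$, capped at one.

We use downward induction on the subfamily. Fix $\mathcal G_0$, and let $\Lambda_0=\{\lambda\in\Lambda:\mathcal G(\lambda)=\mathcal G_0\}$. Assume that all rates in $\Lambda$ with a strictly larger subfamily are $K'$-regular, for a common $K'$. For a maximal subfamily this assumption is vacuous. Write $\mathcal I$ for the common invariant set of the rates in $\Lambda_0$, and $V=d(\cdot,\mathcal I)$.

**Claim 4.** *There is $N\ge1$ with the following property. Let $\lambda\in\Lambda_0$, and let $Y$ be a $(1/N)$-trajectory on $[0,T]$ with $V(Y(0))\le1$ and $V(Y)\ge1/2$ throughout. Then $\alpha(\lambda)T<N$ and $V(Y(T))\le N$.*

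*Proof of Claim.* Suppose not. For each positive integer $k$, take a counterexample $(\lambda_k,Y_k,T_k)$ with $N=k$, and put $\alpha_k=\alpha(\lambda_k)$. We pass to subsequences without changing notation.

*Step 1: the trajectories move on the time scale $1/\alpha_k$.* We find $C$ and times $s_k\ge0$ with $\alpha_ks_k\to0$ such that

$$\|Y_k(t)-Y_k(0)\|\le C(1+\alpha_kt),\qquad 0\le t\le T_k,\tag{14}$$

$$\|Y_k(t)-Y_k(s)\|\le C\big(1/k+\alpha_k(t-s)\big),\qquad s_k\le s\le t\le T_k.\tag{15}$$

If $\alpha_k$ is bounded away from zero, take $s_k=0$ and use the boundedness of velocities.

Otherwise, assume that $\alpha_k\to0$ and that each ratio $d(\lambda_k,G)/\alpha_k$ converges in $[0,\infty]$. Let $\mathcal G_1$ consist of the $G$ with a finite limit. It strictly contains $\mathcal G_0$, because some ratio has limit one.

Lemma 1(b) gives rates $\lambda_k'\in\Lambda$ that lie in every member of $\mathcal G_1$ and satisfy $\|\lambda_k'-\lambda_k\|=O(\alpha_k)$. For large $k$, it follows that $\mathcal G(\lambda'_k)=\mathcal G_1$, and $\alpha(\lambda_k')/\alpha_k\to\infty$.

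Regard $Y_k$ as a perturbed trajectory at rate $\lambda'_k$, with $\beta=1/k$ and $U(t)=(\lambda_k-\lambda_k')t$. Lemma 6 applies by induction, with $a_k=\alpha(\lambda_k')/(8K'^2)$. For large $k$, we have $W_{a_k}\equiv0$.

Since $\mathcal I\subseteq\mathcal I(\lambda_k')$, the initial distance to $\mathcal I(\lambda_k')$ is at most one. So (13) gives $d(Y_k(s),\mathcal I(\lambda_k'))\le C/k$ for $s\ge s_k:=1/a_k$. Applying (3) from time $0$ and from time $s$ gives (14) and (15).

By (14), either way of violating the claim forces $\alpha_kT_k\to\infty$.

*Step 2: a limit in a tangent system.* Choose $z_k\in\mathcal I$ within distance one of $Y_k(0)$. Assume that $h^Tz_k$ converges in $[-\infty,\infty]$ for each $h\in\mathcal H$. Let $P'$ be the projection onto the span of the normals with a finite limit, and put $p_k=z_k-P'z_k$.

The differences $z_k-p_k$ are bounded. For each $h$, either $h^Tp_k=0$ for all $k$, or $h^Tp_k\to\pm\infty$. Thus, for large $k$, the points $p_k$ share one tangent system, whose field we denote by $\widetilde F$. Moreover, $O_{p_k}$ contains a ball about $p_k$ with radius tending to infinity. In particular, $F(z_k)\subseteq F(p_k)$, so $p_k\in\mathcal I$.

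By (14), (15) and the Arzelà–Ascoli argument, the paths

$$Z_k(u)=Y_k(s_k+u/\alpha_k)-p_k$$

converge along a subsequence, locally uniformly, to a $C$-Lipschitz path $z$ on $[0,\infty)$.

*Step 3: inequalities for the limit.* Describe $\Lambda$ and each member of $\mathcal G$ by finitely many affine inequalities $f\ge0$. Assume that all the limits

$$b_f=\lim_k f(\lambda_k)/\alpha_k\in[-\infty,\infty]$$

exist.

Fix a point $u$ at which $z$ is differentiable. For $u'>u$ close to $u$, and large $k$, we have $\widetilde F^{1/k}(Z_k)\subseteq\widetilde F(z(u))$ on $[u,u']$. Hence $G=-\widetilde F(z(u))$ is nonempty and belongs to $\mathcal G$. Averaging velocities gives

$$\lambda_k-\alpha_k\frac{Z_k(u')-Z_k(u)}{u'-u}\in G.$$

Apply a defining inequality of $G$ and divide by $\alpha_k$. Letting $k\to\infty$ and then $u'\downarrow u$, we obtain

$$\nabla f^T\dot z(u)\le b_f\qquad\text{for every }f\text{ defining }-\widetilde F(z(u)).\tag{16}$$

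*Step 4: the limit is a fluid solution at a single rate.* Write $f(\lambda)=\hat f^T(\lambda,1)$, and put $y_k=(\lambda_k,1)/\alpha_k\in\mathbb R^{n+1}$. Let $\Pi$ be the projection onto the span of the $\hat f$ with finite $b_f$. Then $\Pi y_k$ converges to some $y^*$. The vectors

$$\tilde y_k=y_k-\Pi y_k+y^*$$

differ from $y_k$ by $o(1)$, and satisfy $\hat f^T\tilde y_k=b_f$ exactly whenever $b_f$ is finite.

The last coordinate of $y_k$ is at least one. So for one sufficiently large index we can write $\tilde y_k=(\tilde\lambda,1)/\tilde\alpha$, with $\tilde\alpha>0$ and

$$\frac{f(\tilde\lambda)}{\tilde\alpha}\quad\begin{cases}=b_f,& b_f\text{ finite},\\ >C\|\nabla f\|,& b_f=+\infty,\\ <0,& b_f=-\infty.\end{cases}\tag{17}$$

We check that $\tilde\lambda\in\Lambda_0$. For the inequalities defining $\Lambda$ or a member of $\mathcal G_0$, we have $b_f\ge0$, so $\tilde\lambda$ satisfies them. If $G\notin\mathcal G_0$, then $d(\lambda_k,G)\ge\alpha_k$. Hoffman's bound shows that $b_f<0$ for some $f$ defining $G$, so $\tilde\lambda\notin G$.

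By (16) and (17), $\tilde\lambda-\tilde\alpha\dot z(u)\in-\widetilde F(z(u))$ almost everywhere. Thus $z(\tilde\alpha t)$ is a fluid solution of the tangent system at rate $\tilde\lambda$.

Since $p_k\in\mathcal I=\mathcal I(\tilde\lambda)$, Lemma 4 shows that $z$ converges to a point $z_\infty$ with $0\in\tilde\lambda+\widetilde F(z_\infty)$. For large $k$, this means that $p_k+z_\infty\in\mathcal I$. Choose $u$ with $\|z(u)-z_\infty\|<1/4$. Then $V(Y_k(s_k+u/\alpha_k))<1/2$ for large $k$, a contradiction. ∎

We return to the proposition. Let $Y$ be a $\delta$-trajectory at a rate $\lambda\in\Lambda_0$. Suppose that $r\ge N\delta$ and $V(Y(s))\le r$. Rescaling Claim 4 gives two conclusions.

- The distance $V(Y)$ is at most $r/2$ at some time no later than $s+Nr/\alpha(\lambda)$, if the trajectory lasts that long.
- We have $V(Y(t))\le Nr$ for all $t\ge s$. If $V(Y(t))>r$, apply the claim from the last time before $t$ at which $V(Y)=r$.

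Repeated halving shows that $V(Y)$ is at most $N\delta$ at some time no later than $2NV(Y(0))/\alpha(\lambda)$. Afterwards it is at most $N^2\delta$. This proves (12).

At all times, $V(Y)\le\delta':=N\max(V(Y(0)),N\delta)$. Lemma 5, applied with $\delta'$, proves (11). There are finitely many subfamilies, so the induction gives a common constant $K$. ∎

### 6.4 Proof of Theorem 2

Proposition 2 and Lemma 6 give (3). To prove (4), we move $\lambda$ to a nearby rate at which the very slow states become invariant.

Let $\eta=1/(16K^2)$, take $\kappa$ and $r_0$ from Lemma 1(b), and put

$$r_i=r_0\epsilon\Big(\frac{\eta}{2\kappa}\Big)^i.$$

For some $i$ with $0\le i\le|\mathcal G|$, the interval $(r_{i+1},r_i]$ contains none of the distances $d(\lambda,G)$. Apply Lemma 1(b) with $r=r_{i+1}$. It gives $\lambda'\in\Lambda$ with $\|\lambda'-\lambda\|\le\eta r_i/2<\epsilon$, and

$$\mathcal I(\lambda)\subseteq\mathcal I(\lambda')\subseteq\mathcal I_\epsilon(\lambda).$$

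Any $G$ that does not contain $\lambda'$ is farther than $r_i$ from $\lambda$. Hence $\alpha(\lambda')\ge r_i/2$.

Regard $Q$ as a perturbed trajectory at rate $\lambda'$, with perturbation $U(t)+(\lambda-\lambda')t$. The drain rate in (13) is at least $\eta r_i$, and the added linear term uses at most half of this amount. Therefore

$$d\big(Q(t),\mathcal I_\epsilon(\lambda)\big)\le10K^2\Big([d_0-\eta r_it]^++\beta+W_{\eta r_i/2}(t)\Big).$$

Since $\eta r_i/2\ge c\epsilon$ for a constant $c>0$, this is (4). ∎

## 7. Discussion

### 7.1 Main Results

For a polyhedral policy, pathwise analysis reduces to properties of the unperturbed fluid model. Lipschitz dependence on the initial state gives tracking of fluid solutions, up to logarithms. Semistability throughout a polytope gives SSC, an oscillation inequality and heavy traffic bounds, uniformly over that polytope.

Our constants are not explicit, and the fluid hypotheses must still be verified for each policy. Uniformity is over arrival rates, with service rates and routing fixed. The necessity statements refer to all perturbed trajectories, a class that may be larger than the sample paths of a given stochastic model. We do not identify diffusion limits.

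### 7.2 Open Problems

We do not know the best exponent of the logarithm in Theorem 1(a) for $n\ge3$. It would also be useful to have a version of Theorem 1 for models with nonunique solutions, in which each perturbed trajectory is compared with a suitably chosen fluid solution.

## Appendix A. Limits of Theorem 1

Take $\mathcal X=\mathbb R^2$ and $\lambda=0$. Give the four closed quadrants, in counterclockwise order, the drifts

$$(-2,1),\quad(-1,-2),\quad(2,-1),\quad(1,2).$$

Solutions cross the half-axes transversally, and $\|x\|_1$ decreases at unit rate until the origin is reached. They are unique, and the norm halves in each quarter turn.

**The fluid model is Lipschitz.** Let $\varphi(s)$ be the point with $\ell_1$ norm $s$ on one spiral, and let $u(\theta)=e^{-\theta}\varphi(e^\theta)$. The curve $u$ is periodic and piecewise smooth. It traverses the $\ell_1$ unit circle with speed bounded above and away from zero. In the coordinates $x=s\,u(\theta)$, the time-$t$ map is

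$$(s,\theta)\mapsto\big(s-t,\ \theta+\log(1-t/s)\big),\qquad s>t.$$

Points with $s\le t$ go to the origin. This continuous map expands the length element $|ds|+s|d\theta|$ by at most a factor of two. That element is equivalent to the Euclidean one.

**The logarithm is needed.** Start from $(1,0)$. At each later half-axis, let $Y$ keep its old drift for an extra time $\delta/2$. Then $Y$ is a $\delta$-trajectory, and each overshoot adds $2\delta$ to $\|Y(t)\|_1+t$.

If $Y$ reaches its $j$th half-axis at time $t_j$ with $\ell_1$ norm $a_j$, then

$$a_j\ge2^{-j},\qquad a_j=1-t_j+2(j-1)\delta.$$

The fluid solution has $\|q(t_j)\|_1=[1-t_j]^+$, so

$$\|Y(t_j)-q(t_j)\|_1\ge\min\big(2^{-j},\,2(j-1)\delta\big).$$

Taking $j=\lfloor\frac12\log_2(1/\delta)\rfloor$ gives an error of order $\delta\log(1/\delta)$. The same error occurs with $\beta=0$ and $\|U\|\le\delta$: project $Y$ back onto the half-axis during each overshoot.

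**Uniqueness is not enough.** Replace the drifts by $(-1,1)$ and its quarter-turn rotations. Solutions are again unique, and now $\|x\|_1$ is conserved. Overshooting each half-axis by $\delta$ increases this norm by $2\delta$, so some $\delta$-trajectories are unbounded. This is a polyhedral version of the circular-orbit example in [4].
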